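# Polynomial Mixing of Anti-correlation Gibbs Sampling on Every Graph, with Applications to Soft-Thresholded Gaussian Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-thresholding a Gaussian field gives a prior with contiguous zeros and smooth non-zero regions. The posterior is not log-concave and can have many modes. We prove that the anti-correlation Gibbs sampler nevertheless mixes in polynomial time from a cold start, provided that the precision matrix of the field has non-positive off-diagonal entries and the data are drawn from the model. The result holds on every graph, for all thresholds, and at every fixed noise level. The degree of the polynomial grows logarithmically with a signal-to-noise ratio, and it is an absolute constant for one-sided thresholding. For other bounded data the same sampler can need exponential time, and even for model data a power of the dimension is unavoidable. The proof rests on new inequalities for the response of a monotone Markov chain to a change in one observation. It extends to general monotone links and to single-site Gibbs sampling.

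## 1 Introduction

Quantitative convergence theory is now available for many Bayesian sampling algorithms. For log-concave posteriors, polynomial bounds cover the standard data augmentation samplers in probit, logistic and lasso regression (Lee and Zhang, 2024; Ascolani and Zanella, 2025; Cui and Qin, 2025). Priors with exact zeros destroy log-concavity, and the known guarantees then need a substitute for it. Yang, Wainwright and Jordan (2016) work under conditions that concentrate the posterior on one support. Montanari and Wu (2024), following Bauerschmidt and Bodineau (2019), introduce a Gaussian latent variable and require its marginal law to be log-concave.

Structured sparsity calls for dependent zeros. L1-ball-type priors (Xu and Duan, 2023), including the soft-thresholded Gaussian process (Kang, Reich and Staicu, 2018), obtain them by thresholding a correlated Gaussian precursor. Zheng and Duan (2023) proposed the anti-correlation Gibbs sampler for these models. They proved geometric ergodicity, observed fast mixing in image smoothing, and left the rate of convergence open. The substitutes above do not answer this question. At a fixed noise level the support stays uncertain, and Section 5 shows that no polynomial bound can hold for all data.

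The posterior in question resembles a ferromagnet in an external field of varying sign. For Ising spins, approximating the partition function with an arbitrary such field is #BIS-hard (Goldberg and Jerrum, 2007). The closest positive results concern independent random fields. El Alaoui, Eldan, Gheissari and Piana (2023) treat boxes in $\mathbb Z^d$ under spatial mixing assumptions. Helmuth et al. (2023) treat strong fields on graphs of bounded degree, and Han (2026) studies Glauber dynamics on such graphs. A posterior has the further feature that its field is generated by the prior. That feature alone is not expected to suffice, since many correctly specified models have long-lived false modes (Zdeborová and Krzakala, 2016).

We show that correct specification and monotonicity together do suffice. The argument needs no lattice geometry, degree bound, correlation decay or weak-coupling assumption. We compare two chains that are occasionally restarted, one at the largest configuration and one at the smallest. After averaging over the data, their distance is controlled by how they respond to a change in one observation. Monotonicity bounds this response even when the chains are far from equilibrium.

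## 2 Blocked Gibbs Sampling under an Attractive Precursor

### 2.1 Motivating Problems

We consider the sparse smoothing model

$$
\beta\sim \mathrm N(0,H^{-1}),\qquad \theta_j=T_j(\beta_j),\qquad y\mid\beta\sim \mathrm N(\theta,\sigma^2I_p). \tag{2.1}
$$

The precursor is *attractive* if the positive definite matrix $H$ satisfies $H_{jk}\le0$ for $j\ne k$. This includes every proper conditional autoregression with non-negative weights (Besag, 1974), whether on a voxel grid, a connectivity network or a dense graph.

The main link is the two-sided soft threshold

$$
T_j(u)=\operatorname{sign}(u)(|u|-\kappa_j)_+,\qquad \kappa_j\ge0. \tag{2.2}
$$

For a non-negative signal, one uses the one-sided threshold

$$
T_j(u)=(u-\kappa_j)_+,\qquad \kappa_j\ge0. \tag{2.3}
$$

We write $\Pi_y$ for the posterior of $\beta$. The slope of the log-likelihood jumps from $0$ to $y_j/\sigma^2$ at a positive threshold $\kappa_j$. Hence one positive observation at such a site already rules out log-concavity.

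### 2.2 Anti-correlation Gaussian and the Poincaré Constant

Fix $e>\lambda_{\max}(H)$ and let $A=eI-H$. For model (2.1), one iteration of the sampler of Zheng and Duan has two steps.

1. Draw $t\sim\mathrm N(A\beta,A)$.
2. Draw the $\beta_j$ independently, with densities proportional to $\exp[-eu^2/2+t_ju-\{y_j-T_j(u)\}^2/(2\sigma^2)]$.

For (2.2) and (2.3), the densities in the second step are mixtures of truncated Gaussians.

Let $P_y$ be the transition kernel of $\beta$, and $\|P_y\|$ its norm on mean-zero functions in $L^2(\Pi_y)$. The relaxation time is $\tau(y)=1/(1-\|P_y\|)$. Let $C_P(y)$ be the least constant such that

$$
\operatorname{Var}_{\Pi_y}(u)\le C_P(y)\int|\nabla u|^2\,d\Pi_y
$$

for every bounded smooth $u$ with bounded gradient. The following reduction adapts the known bound for the proximal sampler (Chen, Chewi, Salim and Wibisono, 2022).

**Theorem 2.1.** *For every $y$, $\tau(y)\le1+eC_P(y)$.*

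*Proof.* Let $(\beta,t)$ have the joint posterior law. Define $Kg(\beta)=\mathbb E\{g(t)\mid\beta\}$, so that $P_y=KK^*$ (Liu, Wong and Kong, 1994). For bounded $g$, differentiation gives $\nabla Kg=\operatorname{Cov}(g,t\mid\beta)$. Since $A\preceq eI$, we have $|\nabla Kg|^2\le e\operatorname{Var}(g\mid\beta)$. Therefore

$$
\operatorname{Var}(Kg)\le eC_P\{\operatorname{Var}(g)-\operatorname{Var}(Kg)\},
$$

and $\|P_y\|=\|K\|^2\le eC_P/(1+eC_P)$. ∎

## 3 Polynomial Mixing Guarantee

As in the theory of Zheng and Duan, $(H,\kappa,\sigma)$ are held fixed. For a failure probability $\eta\in(0,1)$, define

$$
s=2+\frac1{\sigma^2\lambda_{\min}(H)},\qquad b=2+\sigma^2e,\qquad B=\frac{psb}{\eta}.
$$

Thus $s-2$ is the ratio of the largest prior variance in any direction to the noise variance. Throughout, $C$ denotes an absolute constant.

**Theorem 3.1.** *Let the precursor be attractive, and let $y$ be drawn from (2.1). Set $\alpha=\log s$ for the link (2.2), and $\alpha=1$ for the link (2.3). With probability at least $1-\eta$,*

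$$
C_P(y)\le\sigma^2B^{C\alpha}\qquad\text{and}\qquad \tau(y)\le B^{C\alpha}.
$$

The proof is in Appendix A. The bound also gives convergence from any starting point.

**Theorem 3.2.** *In the same setting, with probability at least $1-\eta$, the following holds for all $\beta^0\in\mathbb R^p$ and $\zeta\in(0,1)$:*

$$
\|P_y^m(\beta^0,\cdot)-\Pi_y\|_{\rm TV}\le\zeta\quad\text{whenever}\quad m\ge B^{C\alpha}\{1+|\beta^0|^2/\sigma^2+\log(1/\zeta)\}.
$$

*Proof.* Rescale so that $\sigma=1$. On the event constructed in Appendix A.4, the ball of radius $R=8B^2$ has posterior probability at least $1/2$. Let $q_\beta$ be the density of $\mathrm N(A\beta,A)$, and let $q=\int q_\beta\,d\Pi_y$. Restricting this mixture to the ball and using Jensen's inequality gives

$$
\int\frac{q_{\beta^0}^2}{q}\le2\sup_{|\beta|\le R}\int\frac{q_{\beta^0}^2}{q_\beta}\le2\exp\{e(|\beta^0|+R)^2\}.
$$

The total variation distance after $m$ iterations is therefore at most $\exp\{e(|\beta^0|^2+R^2)-(m-1)/\tau(y)\}$. ∎

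**Remark 3.1.** Suppose that $\sigma$ is fixed, $\lambda_{\min}(H)$ is bounded below, and $e$ is polynomial in $p$. Then the sampler started at zero needs $p^{O(1)}\log(2/\zeta)$ iterations, with probability at least $1-1/p$. The bound is uniform over graphs and thresholds. If $s$ also grows polynomially, as it does for nearly intrinsic autoregressions, the bound remains polynomial for (2.3) and is $\exp\{O(\log^2p)\}$ for (2.2).

**Remark 3.2.** Three ingredients have precedents. Averaging over model data by Gaussian integration by parts is the mechanism behind the Nishimori identities (Zdeborová and Krzakala, 2016). Liu et al. (2024) draw conclusions from laws that are only approximately stationary. Cugliandolo, Dean and Kurchan (1997) and Dechant and Sasa (2020) bound non-equilibrium responses through entropy production and relative entropy. The new ingredient here is the pair of order-based bounds in Lemmas A.1 and A.2, whose error terms involve only the site being perturbed.

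## 4 Extensions

The first extension replaces the threshold by a general monotone link.

**Theorem 4.1.** *Suppose that each $T_j$ is absolutely continuous, with $T_j(0)=0$ and $T_j'\ge0$. Suppose also that the supremum of $T_j'$ plus its total variation is at most $1$. Then Theorems 3.1 and 3.2 hold with $\alpha=s\log s$.*

Appendix A proves this together with Theorem 3.1. A bound $V$ in place of $1$ reduces to this case after dividing $y$, $T_j$ and $\sigma$ by $V$. The theorem covers saturating and sigmoid links, unequal noise levels, and unobserved sites, for which $T_j=0$.

The second extension is to the random-scan single-site Gibbs sampler. The coordinates are independent given $t$, so the Efron–Stein inequality yields

$$
\sum_j\mathbb E\operatorname{Var}(u\mid\beta_{-j})\ge\sum_j\mathbb E\operatorname{Var}(u\mid\beta_{-j},t)\ge\mathbb E\operatorname{Var}(u\mid t)\ge\frac{\operatorname{Var}(u)}{\tau(y)}.
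$$

This is the usual comparison across a measure decomposition (Eldan, Koehler and Zeitouni, 2022). It shows that the single-site sampler has relaxation time at most $pB^{C\alpha}$ updates, with probability at least $1-\eta$.

## 5 A Slow Example

The next result shows that the assumption on the data cannot be dropped. It also shows that the power of $p$ cannot be replaced by $p^{o(1)}$.

**Theorem 5.1.** *Use the link (2.2) with $\sigma=\kappa_j=1$. There is an absolute constant $a>1$ such that, for all large $p$, each statement below holds for some attractive $H$ with spectrum in $[1,a]$ and every $e>a$.*

1. *If $|y_j-3|\le10^{-3}$ for all $j$, then $\tau(y)\ge\exp(p/4)$.*
2. *If $y$ is drawn from (2.1), then $\tau(y)\ge p^{1/200}$ with probability tending to one.*

The proof is in Appendix B. The second statement uses rare regions of misleading data, in the manner of Griffiths (1969) and El Alaoui et al. (2023).

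## 6 Discussion

For attractive precursors, the results give a quantitative answer to the rate question of Zheng and Duan in the smoothing model. False modes can occur under model data, but with high probability the sampler leaves them in polynomial time. The exponents have not been optimized and are not intended as practical run lengths.

Several questions remain. We do not know whether the factor $\log s$ is needed for two-sided thresholding. The proof does not cover precision matrices with arbitrary signs, such as those of squared exponential kernels. It also does not cover general regression designs or updates of the hyperparameters.

## Appendix A. Proof of Polynomial Mixing

Dividing $\beta$, $\theta$ and $y$ by $\sigma$, we may assume $\sigma=1$. This preserves $s$, $b$, $\tau$ and each class of links. Write $\rho=\lambda_{\min}(H)\ge1/s$ and $R=8B^2$, and note that $B\ge4$. The words "increasing" and "decreasing" are used in the weak sense, for the coordinatewise order.

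Every link under consideration satisfies

$$
T_j(0)=0,\qquad 0\le T_j'\le1,\qquad T_j'=\chi_1+\chi_2-c, \tag{A.1}
$$

where $\chi_1$ is increasing, $\chi_2$ is decreasing, both take values in $[0,1]$, and $c\ge0$. For Theorem 4.1, this is the Jordan decomposition. For (2.2), take $\chi_1=1_{(\kappa_j,\infty)}$, $\chi_2=1_{(-\infty,-\kappa_j)}$ and $c=0$.

### A.1 Restarted Chains on a Grid

Fix $y$ and put

$$
U(x)=\tfrac12x^{\mathsf T}Hx+\tfrac12\sum_j\{y_j-T_j(x_j)\}^2.
$$

Let $\Omega=\{-R,-R+h,\dots,R\}^p$, where $h\le1$ and $2R/h$ is an integer. Denote its largest and smallest points by $\top$ and $\bot$. Let $\mu\propto\exp(-U)$ on $\Omega$, and write $\mu u$ or $\mu(u)$ for the mean of $u$.

Let $x^{j\pm}$ be $x$ with $x_j$ replaced by $x_j\pm h$. Consider the continuous-time chain that jumps to $x^{j\pm}$, when this point lies in $\Omega$, at rate

$$
q_j^\pm(x)=h^{-2}\exp[\{U(x)-U(x^{j\pm})\}/2].
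$$

Its generator $L$ is reversible for $\mu$. This chain is used only in the proof.

Attractiveness makes $q_j^+$ increasing and $q_j^-$ decreasing in each $x_k$ with $k\ne j$. Two ordered copies can therefore be kept ordered. Where their $j$th coordinates agree, let them jump together at the smaller rate in each direction, and make all remaining jumps separately.

For $\lambda>0$, let $G_\lambda=\lambda(\lambda-L)^{-1}$ be the transition kernel over an exponential time of rate $\lambda$. It is self-adjoint and preserves monotonicity of functions. Define

$$
\nu_\lambda^+=G_\lambda(\top,\cdot)=f_\lambda^+\mu,\qquad \nu_\lambda^-=G_\lambda(\bot,\cdot)=f_\lambda^-\mu.
$$

These are the stationary laws of the chain restarted at rate $\lambda$ from $\top$ and from $\bot$. By reversibility, $f_\lambda^+=G_\lambda1_{\{\top\}}/\mu(\top)$, so $f_\lambda^+$ is increasing. Likewise $f_\lambda^-$ is decreasing. An omitted sign on $\nu$, $f$ or $D$ means $+$.

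For $\lambda=\epsilon\Lambda$ with $0<\epsilon<1$, the resolvent identity reads

$$
G_\lambda=\epsilon G_\Lambda+(1-\epsilon)G_\lambda G_\Lambda. \tag{A.2}
$$

If $u$ is increasing, then $\nu_\lambda u=\max G_\lambda u$. Hence $\mu u\le\nu_\lambda u\le\nu_\Lambda u$.

Summing over unordered edges $\{x,z\}$ of the grid, define

$$
\Gamma(k;u,v)=\sum_{\{x,z\}}\frac{\sqrt{\mu(x)\mu(z)}}{h^2}\,\frac{k(x)+k(z)}2\,\{u(z)-u(x)\}\{v(z)-v(x)\},
$$

$$
S_\lambda(k,u)=-\lambda^{-1}\Gamma(k;u,f_\lambda).
$$

Summation by parts and the discrete product rule give

$$
-\mu(kuLv)=\Gamma(1;ku,v)=\Gamma(k;u,v)+\Gamma(u;k,v).
$$

Together with $\nu_\lambda(Lu)=\lambda\{\nu_\lambda u-u(\top)\}$, this yields

$$
S_\lambda(k,u)+S_\lambda(u,k)=\nu_\lambda(ku)-k(\top)u(\top), \tag{A.3}
$$

$$
-\nu_\lambda(uLv)=\Gamma(f_\lambda;u,v)-\lambda S_\lambda(u,v). \tag{A.4}
$$

We will repeatedly use the following positivity property.

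**(P)** *If $u$ is decreasing, then $S_\lambda(\cdot,u)$ is integration against a non-negative measure of mass $\nu_\lambda u-u(\top)$. For $\Lambda>\lambda$, the same holds for $S_\lambda(\cdot,u)-S_\Lambda(\cdot,u)$, with mass $\nu_\lambda u-\nu_\Lambda u$.*

Indeed, $f_\lambda$ is increasing, and by (A.2) so is $f_\lambda/\lambda-f_\Lambda/\Lambda=(1-\epsilon)G_\lambda f_\Lambda/\lambda$. The masses follow from (A.3) with $k=1$.

### A.2 Response Inequalities

Fix a site $j$. In this subsection, $\theta$ denotes the increasing function $T_j(x_j)$, and $\vartheta=\mu\theta-\theta$ is decreasing. Put

$$
\delta_\lambda^+=\nu_\lambda^+\theta-\mu\theta,\qquad \delta_\lambda^-=\mu\theta-\nu_\lambda^-\theta,\qquad \delta_\lambda=\delta_\lambda^++\delta_\lambda^-.
$$

These are non-negative and increasing in $\lambda$. A dot denotes differentiation in $y_j$. Define the responses

$$
D_\lambda^+(\psi)=\mu(\psi\dot f_\lambda^+),\qquad D_\lambda^-(\psi)=-\mu(\psi\dot f_\lambda^-).
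$$

Reversing the order on $\Omega$ and changing the signs of $\theta$ and $y_j$ exchanges the superscripts $+$ and $-$. Each statement below therefore has a mirror image.

**Lemma A.1.** *Let $J_\lambda(k)=\vartheta(\top)k(\top)+S_\lambda(k,\vartheta)$. Then*

$$
D_\lambda(\psi)=J_\lambda(G_\lambda\psi). \tag{A.5}
$$

*In particular, $D_\lambda(1)=-\delta_\lambda^+$, and $|D_\lambda(\psi)|\le2R$ for $0\le\psi\le1$. Moreover,*

$$
D_\lambda(\psi)\le-\nu_\lambda(\psi)\,\delta_\lambda^+\quad\text{if }\psi\text{ is increasing}, \tag{A.6}
$$

$$
D_\lambda(\psi)\le\nu_\lambda(\vartheta\psi)\quad\text{if }\psi\text{ is decreasing}. \tag{A.7}
$$

*Proof.* For each fixed function $w$,

$$
\mu(wf_\lambda)+\lambda^{-1}\Gamma(1;w,f_\lambda)=w(\top).
$$

We have $\dot\mu=-\vartheta\mu$, so the weight of the edge $\{x,z\}$ has logarithmic derivative $-\{\vartheta(x)+\vartheta(z)\}/2$. Differentiating and using (A.3) gives

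$$
\mu\{(w-Lw/\lambda)\dot f_\lambda\}=\nu_\lambda(\vartheta w)-S_\lambda(\vartheta,w)=J_\lambda(w).
$$

Now take $w=G_\lambda\psi$, for which $w-Lw/\lambda=\psi$. This proves (A.5). The next two claims follow from (P), because $\vartheta(\top)\le0$ and the oscillation of $\theta$ is at most $2R$.

If $\psi$ is increasing, then $w\le w(\top)=\nu_\lambda\psi$. By (P), $J_\lambda(w)\le w(\top)J_\lambda(1)$, which is (A.6).

For any $\psi$, identity (A.4) gives

$$
\nu_\lambda(\vartheta\psi)=J_\lambda(w)+\lambda^{-1}\Gamma(f_\lambda;\vartheta,w).
$$

If $\psi$ is decreasing, then so are $w$ and $\vartheta$, and the last term is non-negative. This proves (A.7). ∎

The right side of (A.7) does not vanish at equilibrium. The next lemma removes this defect by first smoothing $\psi$ over a shorter time. Let $D_\lambda^*\in[0,2R]$ be the supremum of $D_\lambda(\psi)$ over decreasing $\psi:\Omega\to[0,1]$.

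**Lemma A.2.** *For such $\psi$, and $\lambda=\epsilon\Lambda$ with $0<\epsilon<1$,*

$$
D_\lambda(\psi)\le(\nu_\lambda\psi-\nu_\Lambda\psi)\,\delta_\Lambda^--\nu_\Lambda(\psi)\,\delta_\lambda^++2\epsilon(D_\Lambda^*+\delta_\Lambda^+).
$$

*Proof.* Write $Q=G_\Lambda$. Applying (A.2) twice in (A.5) gives

$$
D_\lambda(\psi)=\epsilon J_\lambda(Q\psi)+\epsilon(1-\epsilon)J_\lambda(Q^2\psi)+(1-\epsilon)^2D_\lambda(Q^2\psi). \tag{A.8}
$$

For decreasing $\phi:\Omega\to[0,1]$, property (P) and (A.5) show that

$$
J_\lambda(Q\phi)\le J_\Lambda(Q\phi)+\delta_\Lambda^+-\delta_\lambda^+\le D_\Lambda^*+\delta_\Lambda^+-\nu_\Lambda(\psi)\,\delta_\lambda^+, \tag{A.9}
$$

where the last step also uses $\nu_\Lambda\psi\le1$. This bounds the first two terms of (A.8), with $\phi=\psi$ and $\phi=Q\psi$.

For the third term, put

$$
k=Q\psi-\nu_\Lambda\psi,\qquad z=Qk,\qquad v=Q\vartheta.
$$

All three functions are decreasing. Also $k\ge0$, $z\ge0$ and $v\le v(\bot)=\delta_\Lambda^-$. By (A.7),

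$$
D_\lambda(Q^2\psi)\le-\nu_\Lambda(\psi)\,\delta_\lambda^++\nu_\lambda(\vartheta z). \tag{A.10}
$$

Since $\vartheta=v-Lv/\Lambda$ and $k=z-Lz/\Lambda$, identity (A.4) gives

$$
\nu_\lambda(\vartheta z)=\nu_\lambda(kv)+\epsilon\{S_\lambda(v,z)-S_\lambda(z,v)\}.
$$

By (P), $S_\lambda(z,v)\ge0$ and $S_\lambda(v,z)\le\delta_\Lambda^-\{\nu_\lambda z-z(\top)\}$. Hence

$$
\nu_\lambda(\vartheta z)\le\delta_\Lambda^-\,[\nu_\lambda k+\epsilon\{\nu_\lambda z-z(\top)\}].
$$

Evaluating (A.2) at $\top$ shows that, for every $u$,

$$
(1-\epsilon)\{\nu_\lambda(Qu)-Qu(\top)\}=\nu_\lambda u-\nu_\Lambda u.
$$

The choice $u=k$ gives $\nu_\lambda z-z(\top)\le\nu_\lambda k/(1-\epsilon)$. The choice $u=\psi$ gives $\nu_\lambda k=(\nu_\lambda\psi-\nu_\Lambda\psi)/(1-\epsilon)$. Therefore

$$
(1-\epsilon)^2\nu_\lambda(\vartheta z)\le(\nu_\lambda\psi-\nu_\Lambda\psi)\,\delta_\Lambda^-.
$$

Insert this, (A.9) and (A.10) into (A.8). The three coefficients in (A.8) sum to $1$, and the first two sum to at most $2\epsilon$. The result follows. ∎

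We apply these bounds to the discrete slope of the link,

$$
g_j(x)=\frac{T_j(x_j+h)-T_j(x_j-h)}{2h}.
$$

It is a moving average of $T_j'$. By (A.1), $0\le g_j\le1$ and $g_j=\psi_1+\psi_2-c$, with $\psi_1$ increasing, $\psi_2$ decreasing, and both in $[0,1]$. Define

$$
X_{\lambda,j}=D_\lambda^+(g_j)+D_\lambda^-(g_j),\qquad d_{\lambda,j}=\nu_\lambda^+(x_j)-\nu_\lambda^-(x_j).
$$

Since $x_j-T_j(x_j)$ is increasing, $0\le\delta_\lambda\le d_{\lambda,j}\le2R$.

**Lemma A.3.** *For the link (2.3), $X_{\lambda,j}\le0$ for every $\lambda$.*

*For the other links, let $\epsilon=1/(160s)$ and $\lambda_n=\lambda_0\epsilon^{-n}$, where $\lambda_0>0$ is arbitrary. Put $\omega=1/2$ for (2.2), and $\omega=1-1/(16s)$ for the links of Theorem 4.1. Then*

$$
\sum_{n\ge0}\omega^nX_{\lambda_n,j}\le\frac\rho2\sum_{n\ge0}\omega^nd_{\lambda_n,j}. \tag{A.11}
$$

*Proof.* We write $g=g_j$.

**1. One-sided threshold.** We omit $\lambda$. Here $g$ is increasing, $\theta(\bot)=0$, and $G_\lambda g\le\nu^+g$. The mirror images of (A.5) and (P) give

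$$
D^-(g)\le-\mu(\theta)\,\nu^-(g)+\nu^+(g)\,\nu^-(\theta).
$$

Under $\mu$, the conditional law given $x_j=u$ is stochastically increasing in $u$. This follows from the coupling in A.1 with coordinate $j$ frozen (Holley, 1974). Thus $F^+(u)=\mu(f^+\mid x_j=u)$ is increasing, and $F^-(u)=\mu(f^-\mid x_j=u)$ is decreasing.

Next, $\theta$ vanishes where $g$ does. On $\{g>0\}$, with $r=(x_j-\kappa_j)_+$, the ratio $\theta/g$ equals $2hr/(r+h)$ for $r\le h$, and $r$ otherwise. It is therefore increasing. Writing $\mu_j$ for the marginal of $x_j$, we obtain

$$
\begin{aligned}
&\nu^-(g)\nu^+(\theta)-\nu^+(g)\nu^-(\theta)\\
&\quad=\sum_{u<v}\mu_j(u)\mu_j(v)\{F^-(u)F^+(v)-F^+(u)F^-(v)\}\{g(u)\theta(v)-\theta(u)g(v)\}\ge0.
\end{aligned}
$$

Hence $D^-(g)\le\nu^-(g)\delta^+\le\nu^+(g)\delta^+$. By (A.6), $D^+(g)\le-\nu^+(g)\delta^+$, so the sum is non-positive.

**2. Summation over time scales.** For the remaining links, use the index $n$ in place of $\lambda_n$, and write $\langle u\rangle=\sum_{n\ge0}\omega^nu_n$. All sequences below are bounded. Since $\omega\ge1/2$, every non-negative sequence satisfies $\sum_n\omega^nu_{n+1}\le2\langle u\rangle$.

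Lemma A.2 implies $D_n^*\le\delta_{n+1}+2\epsilon D_{n+1}^*$. Summing and using $\epsilon\le1/8$ gives $\langle D^*\rangle\le4\langle\delta\rangle$. The remainder $r_n=2\epsilon(D_{n+1}^*+\delta_{n+1}^+)$ therefore satisfies $\langle r\rangle\le20\epsilon\langle\delta\rangle$.

Put $a_n=\nu_n^+\psi_2$. This sequence is non-negative and decreasing, and $a_0\le\mu\psi_2$. Lemmas A.1 and A.2 give

$$
D_n^+(g)\le-(\nu_n^+\psi_1+a_{n+1}-c)\,\delta_n^++(a_n-a_{n+1})\,\delta_{n+1}^-+r_n. \tag{A.12}
$$

Because $\delta_n^\pm$ increases with $n$, we have $\langle\delta^\pm\rangle\ge\omega^{n+1}\delta_{n+1}^\pm/(1-\omega)$. Telescoping then yields

$$
\sum_n\omega^n(a_n-a_{n+1})\,\delta_{n+1}^\pm\le\frac{1-\omega}\omega\,\mu(\psi_2)\,\langle\delta^\pm\rangle. \tag{A.13}
$$

**3. Two-sided threshold.** Here $c=0$ and $\omega=1/2$. Using $\nu_n^+\psi_1\ge\mu\psi_1$ in (A.12), and then (A.13), we obtain the first of the following inequalities. The second is its mirror image.

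$$
\begin{aligned}
\langle D^+(g)\rangle&\le-\mu(\psi_1)\langle\delta^+\rangle+\mu(\psi_2)\langle\delta^-\rangle+20\epsilon\langle\delta\rangle,\\
\langle D^-(g)\rangle&\le-\mu(\psi_2)\langle\delta^-\rangle+\mu(\psi_1)\langle\delta^+\rangle+20\epsilon\langle\delta\rangle.
\end{aligned}
$$

The leading terms cancel on addition. Since $40\epsilon\le\rho/2$, this proves (A.11).

**4. General link.** Since $g\ge0$,

$$
\nu_n^+\psi_1+a_{n+1}-c=\nu_n^+g-(a_n-a_{n+1})\ge-(a_n-a_{n+1}).
$$

So (A.12) gives $D_n^+(g)\le(a_n-a_{n+1})\delta_{n+1}+r_n$. By (A.13),

$$
\langle D^+(g)\rangle\le\{2(1-\omega)+20\epsilon\}\langle\delta\rangle=\langle\delta\rangle/(4s).
$$

Adding the mirror inequality proves (A.11). ∎

### A.3 Averaging over the Data

Everything so far holds for each $y$. We now draw $x$ from the grid prior $\pi_h(x)\propto\exp(-x^{\mathsf T}Hx/2)$, and draw $y\sim\mathrm N(T(x),I)$, where $T(x)$ has entries $T_j(x_j)$. Let $\ell_h$ be the density of $y$ and $\mathbb E_h$ the corresponding expectation. With $\varphi$ the standard Gaussian density, Bayes' formula is

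$$
\ell_h(y)\mu(x)=\pi_h(x)\varphi\{y-T(x)\}. \tag{A.14}
$$

**Lemma A.4.** *There is $\lambda\ge B^{-C\alpha}$, independent of $h$, such that*

$$
\limsup_{h\to0}\mathbb E_h\sum_jd_{\lambda,j}\le B^{-10}.
$$

*Proof.* Below, $O(h)$ may depend on the model and on $R$, but is uniform in $\lambda$.

Expanding the rates in $h$ gives

$$
Lx_j=-(Hx)_j+\{y_j-T_j(x_j)\}g_j(x)+W_j(x)+\mathrm{err}_j(x),
$$

where the boundary term is

$$
W_j(x)=hq_j^-(x)1(x_j=-R)-hq_j^+(x)1(x_j=R).
$$

To see this, note that $h(q_j^+-q_j^-)$ equals $-\{U(x^{j+})-U(x^{j-})\}/(2h)$ up to an error of order $h$. Also, $\{T_j(x_j+h)+T_j(x_j-h)\}/2$ is within $h$ of $T_j(x_j)$. Only the Lipschitz property of $T_j$ is used. The total error satisfies $\sup_x|\mathrm{err}_j|\le hM\exp(M|y|)$ for some $M$ independent of $h$ and $y$, so its expectation is $O(h)$.

The function $W_j$ is decreasing, so $(\nu_\lambda^+-\nu_\lambda^-)W_j\le0$. Also,

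$$
(\nu_\lambda^+-\nu_\lambda^-)(Lx_j)=\lambda(d_{\lambda,j}-2R)\ge-2\lambda R.
$$

By (A.14) and integration by parts in $y_j$,

$$
\mathbb E_h\,\nu_\lambda^\pm[\{y_j-T_j(x_j)\}g_j]=\mathbb E_h\,\mu(g_j\dot f_\lambda^\pm)=\pm\,\mathbb E_hD_\lambda^\pm(g_j).
$$

The boundary terms vanish because $\pi_h\varphi f_\lambda^\pm\le\ell_h$. The integrals converge absolutely by Lemma A.1, applied to indicators of single points.

With $\bar d_\lambda=\mathbb E_hd_\lambda$, these facts combine to give

$$
(H\bar d_\lambda)_j\le\mathbb E_hX_{\lambda,j}+2\lambda R+O(h). \tag{A.15}
$$

We also need an elementary observation. If $z\ge0$ and $(Hz)_j\le\rho z_j/2+\xi$ for all $j$, with $\xi\ge0$, then

$$
\sum_jz_j\le2ps\,\xi. \tag{A.16}
$$

Indeed, multiplying by $z_j$ and summing gives $\rho|z|^2/2\le\xi\sum_jz_j$, while $(\sum_jz_j)^2\le p|z|^2$.

For (2.3), Lemma A.3, (A.15) and (A.16) give $\sum_j\bar d_{\lambda,j}\le4psR\lambda+O(h)\le B^5\lambda+O(h)$. Take $\lambda=B^{-15}$.

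For the other links, note that always $(H\bar d_\lambda)_j\le2bR$ and $|X_{\lambda,j}|\le4R$. Thus $2\lambda R$ in (A.15) may be replaced by $4bR\min(\lambda,1)$. Choose

$$
m=\Big\lceil\frac{19\log B}{1-\omega}\Big\rceil,\qquad\lambda_0=(\epsilon\omega)^m.
$$

Then $\omega^m\le B^{-19}$, and $\lambda_n\le\omega^m$ for $n\le m$. Consequently,

$$
\sum_n\omega^n\min(\lambda_n,1)\le\frac{2\omega^m}{1-\omega}.
$$

Sum the modified (A.15) over $\lambda=\lambda_n$ with weights $\omega^n$, and use (A.11). Applying (A.16) to $z=\sum_n\omega^n\bar d_{\lambda_n}\ge\bar d_{\lambda_0}$ gives

$$
\sum_j\bar d_{\lambda_0,j}\le\frac{16psbR}{1-\omega}\,\omega^m+O(h)\le B^9\omega^m+O(h)\le B^{-10}+O(h).
$$

Finally, $1/\lambda_0\le(320s)^m\le B^{C\alpha}$ for both choices of $\omega$. ∎

### A.4 From the Grid to the Poincaré Inequality

**1. Tails.** Let $\mathcal G=\{y:|y|^2\le4ps/\eta\}$ and $\mathcal Q=[-R,R]^p$. Under (2.1), both $\mathbb E|y|^2$ and $\mathbb E|\beta|^2$ are at most $ps$. So each of the events $y\notin\mathcal G$ and $\beta\notin\mathcal Q$ has probability at most $\eta/4$.

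We use a Lyapunov argument of the kind in Bakry et al. (2008). By (A.1), almost everywhere,

$$
x\cdot\nabla U(x)\ge\rho|x|^2-|y||x|\ge\frac\rho2|x|^2-\frac{|y|^2}{2\rho}.
$$

For bounded smooth $u$ with bounded gradient, integration by parts gives

$$
\Pi_y(u^2x\cdot\nabla U)=\Pi_y(pu^2+2u\,x\cdot\nabla u)\le\Pi_y\Big(pu^2+\frac\rho4u^2|x|^2+\frac4\rho|\nabla u|^2\Big).
$$

Therefore

$$
\Pi_y(u^2|x|^2)\le(4sp+2s^2|y|^2)\,\Pi_y(u^2)+16s^2\,\Pi_y(|\nabla u|^2).
$$

For $y\in\mathcal G$ both coefficients are at most $2B^3$, and so

$$
\int_{|x|\ge R/2}u^2\,d\Pi_y\le\frac1{32}\int(u^2+|\nabla u|^2)\,d\Pi_y. \tag{A.17}
$$

In particular, $\Pi_y(|x|\ge R/2)\le1/32$.

Let $C_{\mathcal Q}(y)$ be the Poincaré constant of $\Pi_y$ conditioned on $\mathcal Q$. Centre $u$ under this conditional law, and split $\int u^2d\Pi_y$ between $\mathcal Q$ and its complement. By (A.17),

$$
C_P(y)\le2C_{\mathcal Q}(y)+1\qquad(y\in\mathcal G). \tag{A.18}
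$$

**2. A small distance implies a spectral gap.** Fix $y\in\mathcal G$, and let $I=\{x:|x|<R/2\}$. For all small $h$, convergence of Riemann sums gives $\mu(I^c)\le1/16$. We claim that, for all small $h$,

$$
\sum_jd_{\lambda,j}\le\frac1{256BR}\quad\Longrightarrow\quad\operatorname{gap}(-L)\ge\lambda. \tag{A.19}
$$

Choose a multiple $\ell$ of $h$ between $1/(32BR)$ and $1/(16BR)$. On $\mathcal Q$, the function $U$ is Lipschitz with constant at most $b\sqrt pR$. Hence $\mu(x)\le\exp(1/16)\,\mu(x\pm\ell\mathbf 1)$ for $x\in I\cap\Omega$.

Couple $Z\sim\mu$ and $Z^+\sim\nu_\lambda^+$ with $Z\le Z^+$. By Markov's inequality, $Z^+\le Z+\ell\mathbf 1$ except with probability at most $\ell^{-1}\sum_j(\nu_\lambda^+-\mu)(x_j)$. For increasing $\phi:\Omega\to[0,1]$, it follows that

$$
\nu_\lambda^+\phi\le\ell^{-1}\sum_j(\nu_\lambda^+-\mu)(x_j)+\frac1{16}+\exp(1/16)\,\mu\phi.
$$

Apply the mirror bound to $1-\phi$, and use $\exp(1/16)-1\le1/8$. Under the hypothesis of (A.19), this gives

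$$
\operatorname{osc}(G_\lambda\phi)=\nu_\lambda^+\phi-\nu_\lambda^-\phi\le\ell^{-1}\sum_jd_{\lambda,j}+\frac38\le\frac12.
$$

Thus $G_\lambda$ at least halves the oscillation of each increasing function. Every function on $\Omega$ is a difference of two increasing functions. By iteration, every non-trivial eigenvalue of $G_\lambda$ is at most $1/2$. The largest one is $\lambda/\{\lambda+\operatorname{gap}(-L)\}$, which proves (A.19).

**3. Passing to the limit.** Take $\lambda$ from Lemma A.4, and let

$$
\mathcal B=\{y\in\mathcal G:C_{\mathcal Q}(y)>1/\lambda\}.
$$

For $y\in\mathcal B$, some smooth function on $\mathcal Q$ has variance greater than $1/\lambda$ times its Dirichlet integral. Its grid variance and its grid form $\Gamma(1;u,u)$ converge to these two quantities. So $\operatorname{gap}(-L)<\lambda$ for all small $h$, and (A.19) forces $\sum_jd_{\lambda,j}>1/(256BR)$.

The density $\ell_h$ converges pointwise to the density of $y$ given $\beta\in\mathcal Q$. Fatou's lemma and Lemma A.4 now give

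$$
\Pr(y\in\mathcal B\mid\beta\in\mathcal Q)\le256BR\cdot B^{-10}\le\frac1{2B}\le\frac\eta2.
$$

Adding the two exceptional probabilities from step 1, we find that $y\in\mathcal G\setminus\mathcal B$ with probability at least $1-\eta$. On this event, (A.18) gives $C_P(y)\le2/\lambda+1\le B^{C\alpha}$. Theorem 2.1 gives the bound on $\tau(y)$. This proves Theorems 3.1 and 4.1, since the proof of Theorem 3.2 applies to every link. ∎

## Appendix B. Proof of the Lower Bounds

We first construct one slow block. In dimension $k$, let $J=\mathbf 1\mathbf 1^{\mathsf T}/k$ and $H_k=J+a(I-J)$. This matrix is attractive, with eigenvalues $1$ and $a$. Put $\xi=10^{-3}$, and suppose $|y_j-3|\le\xi$ for all $j$.

Under the prior, the coordinate average $\bar\beta$ is $\mathrm N(0,1/k)$. Independently, $a|\beta-\bar\beta\mathbf 1|^2\sim\chi^2_{k-1}$. For a large absolute constant $a$, the event $F=\{|\beta-\bar\beta\mathbf 1|\le\xi\sqrt k\}$ fails with prior probability at most $\exp(-6k)$. On $F$, the quantity $|y-T(\beta)|/\sqrt k$ is within $2\xi$ of $|3-T(\bar\beta)|$.

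Let $Z(S)$ be the prior integral of $\exp\{-|y-T(\beta)|^2/2\}$ over $S$, and write $Z=Z(\mathbb R^k)\le1$. Restrict to $F\cap\{|\bar\beta|\le1\}$ and to $F\cap\{2\le\bar\beta\le3\}$, respectively. For large $k$, this gives

$$
Z(\bar\beta\le1)\ge\exp(-4.6k),\qquad Z(\bar\beta>1)\ge\exp(-4.6k).
$$

Between these two regions,

$$
Z(|\bar\beta-1|\le\xi)\le\exp\{-5(1-\xi)^2k\}+\exp(-6k)\le\exp(-4.9k).
$$

Let $\beta,t,\tilde\beta$ be consecutive draws of the stationary sampler. Both $t-A\beta$ and $t-A\tilde\beta$ have law $\mathrm N(0,A)$, and $A\mathbf 1=(e-1)\mathbf 1$. After enlarging $a$ if necessary, the averages of $\beta$ and $\tilde\beta$ differ by more than $\xi$ with probability at most

$$
4\exp\{-k(e-1)\xi^2/8\}\le\exp(-6k).
$$

The stationary probability of a move from $\{\bar\beta\le1\}$ to its complement is therefore at most $2\exp(-4.9k)/Z$. The indicator of $\{\bar\beta\le1\}$ has variance at least $\exp(-4.6k)/(2Z)$. Using it as a test function gives $\tau(y)\ge\exp(0.3k)/4\ge\exp(k/4)$ for large $k$. The choice $k=p$ proves the first statement.

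For the second, note that $|\theta|\le2\sqrt k$ with prior probability at least $3/4$. On that event, $|y-\theta|\le6\sqrt k$ throughout the cube $\{\max_j|y_j-3|\le\xi\}$. Model data therefore fall in this cube with probability at least

$$
\tfrac34(2\xi)^k(2\pi)^{-k/2}\exp(-18k)\ge\exp(-26k).
$$

Take $k=\lfloor(\log p)/30\rfloor$. Let $H$ consist of $\lfloor p/k\rfloor$ diagonal copies of $H_k$, with the identity on the remaining coordinates. The blocks are independent, and $\lfloor p/k\rfloor\exp(-26k)\to\infty$. With probability tending to one, some block has its data in the cube. The sampler acts independently on the blocks, so on this event $\tau(y)\ge\exp(k/4)\ge p^{1/200}$ for large $p$. ∎
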